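# Is a Crude Stationary Point of a Lipschitz Function Any Easier to Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldstein stationarity is the standard goal in non-smooth, non-convex optimisation. Known algorithms find a $(\delta,\varepsilon)$-stationary point in a number of steps proportional to $1/\delta$. It has been unclear whether this cost is necessary when gradients are exact, and hardness results for smooth minimisation need a very small $\varepsilon$. Here we settle the complexity of the problem at constant accuracy. We first show that, for an absolute constant $\varepsilon$, finding a $(\delta,\varepsilon)$-stationary point of a 1-Lipschitz function is hard for $\mathsf{CLS}=\mathsf{PPAD}\cap\mathsf{PLS}$. For functions that equal the norm outside the unit ball, it is complete under randomised reductions. We then prove that randomised first-order methods need $\delta^{-1+\eta}$ oracle calls, for every $\eta>0$ and a constant $\varepsilon=\varepsilon(\eta)$. The previous bound was logarithmic. Finally, we show that $\mathrm{polylog}(1/\delta)$ evaluations suffice in every fixed dimension.

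## 1 Introduction

The losses of modern neural networks are neither convex nor smooth. For such functions, even getting close to a point with a small gradient can take exponentially many queries [18]. The accepted alternative, due to Goldstein [12] and brought to machine learning by [24], asks that some average of gradients within distance $\delta$ has norm at most $\varepsilon$. Randomised algorithms achieve this with $\widetilde O(\delta^{-1}\varepsilon^{-3})$ oracle calls in any dimension [9, 24].

The guarantee is informative only when $\delta$ is small, so the factor $1/\delta$ matters. For randomised algorithms with exact values and gradients, however, the best lower bound we know of is $\Omega(\varepsilon^{-2}+\log(1/\delta))$ [17]. This leaves an exponential gap.

Computational complexity has not closed the gap either. Finding a stationary point of a smooth function on a bounded domain is complete for the class $\mathsf{CLS}$ [10, 11], which is hard under cryptographic assumptions [14]. These results need $\varepsilon$ to be exponentially smaller than the Lipschitz constant, because they hide the solution at the end of an exponentially long, nearly flat valley. At constant $\varepsilon$ no such valley exists: a bounded function can only descend at constant slope for a constant distance.

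We therefore ask whether a $(\delta,\varepsilon)$-stationary point can be found, for each constant $\varepsilon$, in time polynomial in the dimension and $\log(1/\delta)$. We show that this is impossible in the oracle model, and that for explicitly given functions it would make all of $\mathsf{CLS}$ easy.

We define the problem in §2, state the results in §3 and discuss them in §4. Appendix A contains related work and all proofs.

### 1.1 Summary of contributions

- We prove that Goldstein stationarity is $\mathsf{CLS}$-hard at an absolute constant accuracy in the Euclidean norm, and we give a matching randomised reduction in the other direction (Theorem 1).
- We raise the randomised oracle lower bound from $\log(1/\delta)$ to $\delta^{-1+\eta}$, already in dimension $\mathrm{polylog}(1/\delta)$ (Theorem 2).
- We give a deterministic algorithm that uses $\mathrm{polylog}(1/\delta)$ function values in every fixed dimension (Theorem 3).

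## 2 Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $\partial f(x)$ is the Clarke subdifferential, the convex hull of the limits of gradients at points tending to $x$. See §A.1 for further notation.

**Definition 1.** *Goldstein stationary point.* Let $\partial_\delta f(x)=\mathrm{conv}\bigcup_{\|x'-x\|\le\delta}\partial f(x')$. A point $x$ is $(\delta,\varepsilon)$-stationary if $\partial_\delta f(x)$ contains a vector of norm at most $\varepsilon$. We take $\delta,\varepsilon\in(0,1/2]$.

### 2.1 Lipschitz functions

Let $\mathcal F_d$ be the set of 1-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $f(x)=\|x\|$ whenever $\|x\|\ge1$. These functions satisfy $f(0)-\inf f\le2$, so lower bounds for $\mathcal F_d$ apply to the usual setting of [24].

In the problem $\mathrm{Stationary}(\varepsilon)$ we are given $\delta$ in binary and a polynomially clocked program that evaluates some $f\in\mathcal F_d$ to any requested number of bits. We must output a $(\delta,\varepsilon)$-stationary point. In the oracle model, a call at $x$ returns $f(x)$ and an arbitrary element of $\partial f(x)$.

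### 2.2 Continuous local search (CLS)

In the $\mathsf{PLS}$-complete problem LocalOpt, circuits assign to each node $v\in\{0,1\}^n$ a successor $S(v)$ and an integer level $\ell(v)\ge0$. A solution is a node with $\ell(S(v))\le\ell(v)$.

In the $\mathsf{PPAD}$-complete problem End-of-Line, circuits describe a directed graph of in- and out-degree at most one with a known source. A solution is a sink or another source.

Given one instance of each, solving either of them is complete for $\mathsf{PPAD}\cap\mathsf{PLS}$ [8], and this class equals $\mathsf{CLS}$ [10].

## 3 Theoretical results

### 3.1 Crude stationarity as continuous local search

> **Theorem 1 (Complexity at constant accuracy).** There is an absolute constant $\varepsilon_0>0$ such that $\mathrm{Stationary}(\varepsilon_0)$ is $\mathsf{CLS}$-hard under deterministic polynomial-time reductions. Conversely, for every fixed $\varepsilon$, $\mathrm{Stationary}(\varepsilon)$ reduces to a $\mathsf{CLS}$ problem in randomised polynomial time (see §A.3.1–A.3.6 for proof).

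The hardness proof has four stages.

1. We store the progress of a LocalOpt search in a counter whose digits live at geometrically growing scales. Exponentially many steps then fit on a path of constant length and constant slope.
2. Competing valleys of this landscape meet along ridges, where gradients can cancel. We arrange that one of just two Lipschitz directions always descends. We then take many copies and let a hard Brouwer map choose between the two. The result is a Lipschitz map that lowers the average value everywhere except at solutions.
3. Such a map can jump over stationary points. We add an auxiliary variable that is penalised for mispredicting the jump. This turns the map into a direction of descent for every nearby gradient.
4. We use the Brouwer map again to confine the construction to a ball.

### 3.2 Analysis of first-order methods

The reduction is black-box, and with a counter in a large base it loses little in $\delta$.

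> **Theorem 2 (Randomised oracle lower bound).** For every $\eta>0$ there is $\varepsilon>0$ such that the following holds for all small enough $\delta$ and some $d=\mathrm{polylog}(1/\delta)$. Any randomised algorithm that finds a $(\delta,\varepsilon)$-stationary point of every $f\in\mathcal F_d$ with probability at least $1/2$ makes at least $\delta^{-1+\eta}$ oracle calls (see §A.3.7 for proof).

### 3.3 Analysis of fixed dimension

At exponentially small $\varepsilon$, the problem is $\mathsf{CLS}$-hard already in the plane [10]. Does constant accuracy really need a growing dimension? It does.

> **Theorem 3 (Polylogarithmic complexity in fixed dimension).** Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz with $f(0)-\inf f\le2$, and let $J=\lceil\log_2(4/(\varepsilon\delta))\rceil$. A deterministic algorithm finds a $(\delta,\varepsilon)$-stationary point using $J\cdot O(J/\varepsilon)^d$ values of $f$ (see §A.3.8 for proof).

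## 4 Discussion

We showed that a crude stationary point of a Lipschitz function is as hard to find as a very precise stationary point of a smooth one, and that this hardness needs a growing dimension.

### 4.1 Implications

By Theorem 2, no method has complexity $C(\varepsilon)\,\mathrm{poly}(d)\,\delta^{-a}$ with a fixed $a<1$, however fast $C(\varepsilon)$ grows. The exponent of $\delta$ in [9, 24] is optimal in this sense, even without gradient noise. By Theorem 1, access to the program for $f$ cannot give a running time polynomial in $\log(1/\delta)$ unless all of $\mathsf{CLS}$ is tractable.

### 4.2 Limitations

The constant $\varepsilon_0$ is small, and we did not optimise it. The exponent in Theorem 2 approaches one only as $\varepsilon\to0$, so we do not determine the joint dependence on $\delta$ and $\varepsilon$. Our reduction to $\mathsf{CLS}$ is randomised and uses the behaviour of $f$ outside the unit ball. Without that condition the hardness remains, but we do not prove membership. Finally, our hard functions are worst-case constructions and are not the losses of a standard architecture.

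## References

[1] I. Anagnostides, I. Panageas, J. Yan. The complexity of Nash equilibrium in network congestion and coordination games. arXiv:2609.33225, 2026.

[2] Y. Babichenko, A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. STOC, 2021.

[3] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. Preprint, 2026.

[4] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

[5] J. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. AMS, 1987.

[6] F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[7] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

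[8] C. Daskalakis, C. Papadimitriou. Continuous local search. SODA, 2011.

[9] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. NeurIPS, 2022.

[10] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM, 2023.

[11] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. STOC, 2024.

[12] A. Goldstein. Optimization of Lipschitz continuous functions. Math. Programming, 1977.

[13] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

[14] P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA, 2017.

[15] M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT, 2023.

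[16] A. Kontogiannis, I. Panageas, V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.

[17] G. Kornowski, O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. Preprint, 2022.

[18] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. JMLR, 2022.

[19] T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.

[20] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

[21] M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.

[22] P. Valiant. Incrementally verifiable computation or proofs of knowledge imply time/space efficiency. TCC, 2008.

[23] S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.

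[24] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

## A Appendix

### A.1 General notation and definitions

We write $(a)_+=\max(a,0)$, and $[a]_l^r$ for $a$ clipped to $[l,r]$. Tuples of $m$ scalars or vectors carry the normalised norm $\|X\|^2=\frac1m\sum_i\|x_i\|^2$, which is the Euclidean norm after rescaling coordinates.

Fix an integer $B\ge2$. Constants and $O(\cdot)$ may depend on $B$ only. Fix an End-of-Line instance and a LocalOpt instance on $n$ bits, with all levels below $B^K$ and, by padding, $K\le n$.

A function is *computable* if it can be evaluated to any number of bits in polynomial time, and its exact value is determined by $\mathrm{poly}(n)$ queries to the instances. A closed set $Z$ is *$\varrho$-revealing* if a solution of one of the instances can be computed, with the same resources, from any point within distance $\varrho$ of $Z$.

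A Lipschitz function $F$ *descends along* a continuous field $\xi$ *at rate* $c\ge0$ on an open set $O$ if
$$\langle g,\xi(x)\rangle\le-c\qquad\text{for all }x\in O,\ g\in\partial F(x).$$
It suffices to check this for $g=\nabla F(x)$ at almost every $x\in O$ [6, Theorem 2.5.1]. In particular, the property is preserved by maxima and minima of functions.

We use two known results.

**Codes [21].** There are an absolute constant $\alpha\in(0,1/4]$, unit vectors $e_v\in\mathbb R^{O(n)}$ for $v\in\{0,1\}^n$, and a map $\mathrm{dec}$, all computable in polynomial time, such that
$$s>0,\ \ \|z-se_v\|\le\alpha s\quad\Longrightarrow\quad\mathrm{dec}(z)=v.$$
To see this, take a binary code that efficiently corrects an $\alpha^2$ fraction of errors, normalise its $\pm1$ codewords, and decode the signs of $z$. Distinct $e_v$ are more than $\alpha$ apart.

**Euclidean Brouwer maps [20].** There is an absolute constant $\gamma>0$ such that every End-of-Line instance gives a computable $O(1)$-Lipschitz map $b:[-1,1]^m\to[-1,1]^m$, with $m=\mathrm{poly}(n)$, for which any $y$ with $\|b(y)-y\|\le2\gamma$ efficiently yields a solution. Both conditions use the normalised norm.

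### A.2 Related work

#### A.2.1 Oracle complexity

**Upper bounds.** [24] gave the first dimension-free rate, and [9] obtained it with a standard gradient oracle. The low-dimensional method of [9] is still linear in $1/\delta$. [7] determined the optimal rate with noisy gradients, where the lower bound comes from the noise. Smooth functions in fixed dimension were studied by [13, 23]. Theorem 3 is a finite version of the iterated penalisation in the Borwein–Preiss principle [5].

**Lower bounds.** Deterministic methods cannot have dimension-free rates [15, 17]. The proofs use resisting oracles and do not cover randomised methods, for which [17] proved the bound $\Omega(\varepsilon^{-2}+\log(1/\delta))$.

#### A.2.2 Computational complexity

**Stationary points.** $\mathsf{CLS}$-completeness at exponentially small accuracy is known for smooth functions [10], explicit polynomials [2] and quadratic programs [11]. See [1] for applications to games. $\mathsf{PLS}$-completeness is known for unconstrained smooth problems [13] and for second-order points [16]. Min-max problems are $\mathsf{PPAD}$-hard at inverse-polynomial accuracy [3, 4], but they have no decreasing objective.

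**Techniques.** Combining a $\mathsf{PPAD}$ and a $\mathsf{PLS}$ instance in one landscape is due to [10], and periodic hard instances appear in [13]. Placing a hard fixed-point instance inside a gadget, so that a gradient imitates a general vector field, is an idea from [3]. Counters of checkpoints are familiar from pebbling arguments [14] and incrementally verifiable computation [22]. Embedding nodes by error-correcting codes follows [20].

### A.3 Proofs and derivations

#### A.3.1 A short landscape for local search

Set
$$A=\lceil100B/\alpha\rceil,\qquad C=A^3,\qquad s_0=\frac1{10(C+1)},\qquad r_k=A^k,\qquad \rho_k=\frac{\alpha r_k}{10}\quad(k\in\mathbb Z).$$
Note that $\rho_{k+1}\ge10Br_k$.

**Stacks.** A *stack* is a possibly empty sequence $w=((k_1,v_1),\dots,(k_{|w|},v_{|w|}))$ of ranks and nodes such that:

- $k_1\ge k_2\ge\dots\ge0$;
- the last rank occurs at most $B$ times, and every other rank at most $B-1$ times;
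- $\ell(v_i)\ge\sum_{j\le i}B^{k_j}$ for every $i$.

All ranks are therefore below $K$, and prefixes of stacks are stacks. The *rank* of a non-empty stack is its last rank. We write $w_{>k}$ for the prefix of entries with rank above $k$.

Let $v$ be the last node of $w$, or $0^n$ if $w$ is empty. We define $\mathrm{next}(w)$ as follows.

- If the last rank $k$ occurs $B$ times, replace these $B$ entries by $(k+1,v)$. This is a *merge*.
- Otherwise, if $v$ solves LocalOpt, call $w$ *terminal* and leave $\mathrm{next}(w)$ undefined.
- Otherwise, append $(0,S(v))$. This is a *push*.

Both operations produce a stack. The predecessors of a stack of rank $k\ge1$ are merges. A stack of rank $0$ has at most one predecessor, obtained by deleting its last entry.

**Positions.** The space has one block of the code's dimension for each pair $(k,j)$ with $0\le k<K$ and $1\le j\le B$. If the $j$-th entry of rank $k$ in $w$ has node $v$, then block $(k,j)$ of the *position* $x_w$ is $r_ke_v$. All other blocks are zero. The *depth* of $w$ is $p_w=\sum_ir_{k_i}$. If $w=\mathrm{next}(\hat w)$ has rank $k$, then checking pushes and merges gives
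$$\|x_w-x_{\hat w}\|\le1.01\,r_k,\qquad p_w-p_{\hat w}-\tfrac14\ge\tfrac12\|x_w-x_{\hat w}\|.\tag{1}$$

**Sites.** A *site* $(z,p,\rho)$ defines the function
$$\pi(u)=-p+\|u-z\|+C(\|u-z\|-\rho)_+ .$$
A stack $w$ of rank $k$ has the *central site* $(x_w,p_w,\rho_k)$. The empty stack has the central site $(0,0,\infty)$. For every predecessor $\hat w$ and $\theta\in[0,1]$, the stack $w$ also has the *edge site*
$$\big((1-\theta)x_{\hat w}+\theta x_w,\ \ (1-\theta)(p_{\hat w}+\tfrac14)+\theta p_w,\ \ 0\big).$$
Let $h_w$ be the minimum of $\pi$ over the sites of $w$, and let $h=\min_wh_w$. These functions are $(C+1)$-Lipschitz, and $h\ge-r_K$, $h(0)\le0$. Call $w$ *active* at $u$ if $h_w(u)\le h(u)+1/10$.

**Colours.** If $w$ has rank $k$ and $j$ entries of that rank, its *colour* is $(k\bmod2,\ j,\ |w|\bmod(B+1))$. The empty stack has its own colour. We number the colours as $\mathrm{col}(w)\in\{0,\dots,q-1\}$, where $q=O(1)$.

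**Lemma 4.** *For every point $u$:*

*(a) Moving $u$ straight towards $x_w$ by a distance $s\le\|u-x_w\|$ lowers $h_w$ by at least $s/2$.*

*(b) If $w$ is active and $\|u-x_w\|\le s_0$, then $w$ is terminal.*

*(c) The active stacks and their values are computable.*

*(d) Distinct active stacks have distinct colours.*

*Proof.* (a) For a fixed predecessor, the minimum over $\theta$ of the edge functions is convex in $u$, because they are jointly convex in $(u,\theta)$. By (1), this minimum is at least $-p_w+\frac12\|u-x_w\|$, with equality at $x_w$. The central function has the same properties. Convexity gives (a) for each of these functions, and hence for their minimum. We also get $h_w\ge-p_w$.

(b) If $w$ is not terminal, its outgoing edge at $\theta=0$ gives $h(u)\le-p_w-\frac14+\frac1{10}$. So $w$ is not active.

(c) Let $w$ be active with rank $k$ and $j$ entries of that rank. Let $(z,p,\rho)$ be a site attaining $h_w(u)$, chosen central if possible, and put $D=\|u-z\|$. We first show that
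$$D\le\rho+\rho_{k-2}.\tag{2}$$
Let $a=w_{>k}$, and let $\pi'$ be the function of its central site, whose radius is $\rho'\ge\rho_{k+1}$. Both $\|z-x_a\|$ and $p-p_a$ are at most $Br_k$. If (2) fails, the triangle inequality gives
$$\pi(u)-\pi'(u)\ge-2Br_k+C\min(D-\rho,\ \rho'-\rho-Br_k)\ge-2Br_k+C\rho_{k-2}\ge8Br_k .$$
This contradicts activity, so (2) holds. It follows that
$$\|u-x_w\|\le2r_k,\qquad\|u-x_a\|\le2Br_k.\tag{3}$$

*The triple $(u,k,j)$ determines $w$.* By (2), $D\le\alpha r_k/5$. In every block of rank at least $k$ other than $(k,j)$, the point $z$ agrees with $x_w$. We read off these entries from $u$ by comparing each block's norm with half its scale and applying $\mathrm{dec}$.

Block $(k,j)$ of $z$ is $\theta r_ke_v$, where $v$ is the last node and $\theta=1$ for the central site. If this block of $u$ has norm at least $r_k/2$, then $\theta\ge0.4$ and the block decodes to $v$. Otherwise $\theta\le0.6$, so the site is an edge site and $D\le\rho_{k-2}$. If $k=0$, then $v$ is determined by the push from the entries already read. If $k\ge1$, block $(k-1,B)$ of $z$ is $(1-\theta)r_{k-1}e_v$, so that block of $u$ decodes to $v$.

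*The relevant predecessor is also determined.* Only edge sites with $k\ge1$ need an argument. We claim that $\theta<1$ and $D\le\alpha(1-\theta)r_{k-1}$, so that all $B$ merged entries can be decoded from $u$. Put $E=\|z-x_w\|\le2(1-\theta)r_k$.

- If $D+E\le\rho_k$, the central function is at most $-p_w+D+E$. The edge function is at least $-p_w+(C+1)D$ and is strictly smaller. Hence $CD<E$, which gives the claim.
- If $D+E>\rho_k$, then $E\ge\rho_k/2$ by (2), so $1-\theta\ge\alpha/40$. The claim follows from $D\le\rho_{k-2}$.

We can therefore list one candidate stack and predecessor for each $(k,j)$, discard invalid ones, and add the empty stack. Minimising over $\theta$ is a one-dimensional convex problem. This gives $h_w(u)$ for every active stack, and an upper bound on $h_w(u)$ for every other candidate.

(d) Suppose that distinct active stacks $w,w'$ share a colour. Since $(u,k,j)$ determines the stack, their ranks differ, so we may assume $k\ge k'+2$. By (3), $\|u-x_{w'}\|\le\rho_{k-1}/10$. Block $(k-1,B)$ of $x_{w'}$ is zero, because $k-1$ is not the last rank of $w'$.

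If $h_w(u)$ is attained at an edge site, this block and (2) give $(1-\theta)r_{k-1}\le\rho_{k-1}$, and hence $\|z-x_w\|\le2\rho_k$. For either kind of site we get $\|x_w-x_{w'}\|\le4\rho_k<\alpha r_k$. The two positions therefore agree in all blocks of rank at least $k$, so $w$ is a prefix of $a'=w'_{>k'}$.

If $w\ne a'$, then $p_{a'}\ge p_w+r_{k'+1}$, and (3) gives
$$h(u)\le-p_{a'}+2Br_{k'}<h_w(u)-1,$$
contradicting activity. So $w=a'$ and $1\le|w'|-|w|\le B$. The colours then differ, a contradiction. ∎

Let $Z_0$ be the union of the closed balls of radius $s_0$ around the positions of terminal stacks. A point within distance $\alpha$ of $x_w$ decodes to $w$, so $Z_0$ is $(\alpha/2)$-revealing.

#### A.3.2 Two directions suffice

We add a scalar $\mu$ that cycles through the colours. Let $\beta=1/(20q)$. Let $\phi:\mathbb R\to[0,1/20]$ be continuous and $q$-periodic, with slope $-\beta$ on $[1/8,q-1/8]$ and linear on $[-1/8,1/8]$. For $x=(u,\mu)$ define
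$$\tilde h(x)=\min_w\{h_w(u)+\phi(\mu-\mathrm{col}(w))\}.$$
This function is $(C+2)$-Lipschitz. Every minimiser has $h_w(u)\le h(u)+1/20$, so $\tilde h$ is computable.

**Lemma 5.** *There are computable $O(1)$-Lipschitz fields $V_+,V_-$ of norm at most one such that, whenever $u\notin Z_0$, at least one of them satisfies*
$$\tilde h(x+sV_\pm(x))\le\tilde h(x)-\beta s\qquad\text{for all }s\in[0,s_0].$$

*Proof.* Let $d_w(\mu)$ be the distance from $\mu$ to $\mathrm{col}(w)+q\mathbb Z$. Set $V_-=(0,1)$ and
$$V_+(x)=\sum_w\big[2-20(h_w(u)-h(u))\big]_0^1\ \big[2-4d_w(\mu)\big]_0^1\left(\frac{x_w-u}{\max(\|x_w-u\|,s_0)},\ 0\right).$$
A term is non-zero only if $w$ is active and $d_w(\mu)<1/2$. By Lemma 4(d), at most one term is non-zero at any point. Each term is $O(1)$-Lipschitz, so the sum is too.

Let $w$ attain $\tilde h(x)$. If $d_w(\mu)>1/4$, moving along $V_-$ lowers its sawtooth term by $\beta s$. Otherwise $V_+(x)$ is the unit vector towards $x_w$, which is farther than $s_0$ by Lemma 4(b). Lemma 4(a) then applies. ∎

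#### A.3.3 Choosing a direction continuously

**Lemma 6.** *There are a computable 1-Lipschitz function $H\ge-r_K$ with $H(0)\le1$, a computable $O(1)$-Lipschitz map $U$ with $\|U\|\le1/3$, a constant $c\in(0,1]$, and a $1/\mathrm{poly}(n)$-revealing set $Z_1$ such that*
$$H(X+U(X))\le H(X)-c\qquad\text{for all }X\notin Z_1.$$

*Proof.* Let $\nu=\beta s_0\gamma^2/16$. Let $\mathcal S\subset[0,s_0]$ be a grid of constant size that contains $0$ and has mesh at most $\nu/(C+3)$. Define the defects
$$D_\pm(x)=\max_{s\in\mathcal S}\{\tilde h(x+sV_\pm(x))-\tilde h(x)+\beta s\}\ge0 .$$
They are $O(1)$-Lipschitz, and one of them vanishes whenever $u\notin Z_0$. For all $s\in[0,s_0]$,
$$\tilde h(x+sV_\pm(x))\le\tilde h(x)-\beta s+D_\pm(x)+\nu.\tag{4}$$

For $X=(x_1,\dots,x_m)$ put
$$y_i=\left[\frac{D_-(x_i)-D_+(x_i)}{\nu}\right]_{-1}^{1},\qquad\sigma=\frac{y-b(y)}2\in[-1,1]^m,$$
$$U(X)_i=s_0\big((\sigma_i)_+V_+(x_i)+(-\sigma_i)_+V_-(x_i)\big),\qquad H(X)=\frac1{(C+2)m}\sum_i\tilde h(x_i).$$
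The maps $X\mapsto y$, $y\mapsto\sigma$ and $U$ are $O(1)$-Lipschitz in the normalised norm, and $H$ is 1-Lipschitz. Let $Z_1$ consist of the $X$ for which some $u_i\in Z_0$ or $\|b(y)-y\|\le\gamma$. This set is $\Omega(1/\sqrt m)$-revealing.

Let $X\notin Z_1$. If $\sigma_i>0$, then $y_i>b_i(y)\ge-1$, so $D_+(x_i)<D_-(x_i)+\nu$. One of the two defects is zero, so $D_+(x_i)\le\nu$. Symmetrically, $\sigma_i<0$ implies $D_-(x_i)\le\nu$. By (4), the value of copy $i$ changes by at most $2\nu-\beta s_0|\sigma_i|$. Since
$$\frac1m\sum_i|\sigma_i|\ge\|\sigma\|^2\ge\frac{\gamma^2}4,$$
the average change is at most $-2\nu$. Take $c=2\nu/(C+2)$. ∎

#### A.3.4 From jumps to gradients

The next lemma says that if a function can be deformed into itself plus a positive constant, without ever increasing along an accompanying flow, then we obtain a periodic function with constant slope.

**Lemma 7.** *Let $\Psi:[0,p]\times\mathbb R^d\to\mathbb R$ be $O(1)$-Lipschitz with $\Psi(p,\cdot)=\Psi(0,\cdot)+a$, for constants $p\in\mathbb N$ and $a>0$. Suppose that for $j=1,\dots,p$, it descends along $(1,\zeta_j(x))$ at rate $0$ on $(j-1,j)\times O$. Suppose also that each $\zeta_j$ is $O(1)$-bounded and $\Lambda$-Lipschitz, with $\Lambda\ge1$. Put $\vartheta(t)=t-\sin(2\pi t)/(2\pi)$, and extend*
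$$\bar\Psi(t,x)=\Psi(\vartheta(t),x)-\frac{at}p,\qquad\zeta(t,x)=\vartheta'(t)\,\zeta_{\lceil t\rceil}(x)$$
*periodically from $t\in(0,p]$. Then $\bar\Psi$ is $O(1)$-Lipschitz, $\zeta$ is $O(1)$-bounded and $O(\Lambda)$-Lipschitz, and $\bar\Psi$ descends along $(1,\zeta)$ at rate $a/p$ on $\mathbb R\times O$.*

*Proof.* The values of $\bar\Psi$ at $t=0$ and $t=p$ agree. The function $\vartheta$ fixes the integers, and $\vartheta'\ge0$ vanishes there. This gives the Lipschitz bounds. By the chain rule, the derivative along $(1,\zeta)$ is almost everywhere $\vartheta'(t)$ times a non-positive number, minus $a/p$. ∎

**Lemma 8.** *There are a computable 1-Lipschitz function $F\ge-1$ with $F(0)=0$, an $O(r_K)$-Lipschitz field $\xi$ with $\|\xi\|\le1$, and a $1/(r_K\,\mathrm{poly}(n))$-revealing set $Z_2$, such that $F$ descends along $\xi$ at a constant rate $c_1>0$ outside $Z_2$.*

*Proof.* Add a variable $Y$ of the same dimension as $X$. Let $\Pi$ be the projection onto the unit ball, and put
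$$\chi(Y)=\tfrac c2\|\Pi Y\|+2\|Y-\Pi Y\|+\tfrac c2 .$$
We define $\Psi$ in four phases, each with a local time $\theta\in[0,1]$.

| Phase | $\Psi$ | Field $(\dot X,\dot Y)$ |
|---|---|---|
| 1 | $H(X)+2\lVert Y-\theta U(X)\rVert$ | $(0,\ U(X))$ |
| 2 | linear interpolation from the end of phase 1 to the start of phase 3 | $(0,\ 0)$ |
| 3 | $H(X+(1-\theta)\Pi Y)+\chi(Y)$ | $(\Pi Y,\ 0)$ |
| 4 | $H(X)+\chi(Y)+\theta(2-\frac c2)\lVert\Pi Y\rVert$ | $(0,\ -\frac4c\Pi Y)$ |

The function starts at $H(X)+2\|Y\|$ and ends at this function plus $c/2$. It is $O(1)$-Lipschitz, since the two endpoints of phase 2 differ by $O(1)$ everywhere.

In phases 1 and 3, $\Psi$ is constant along the flow.

In phase 2, $\|U\|\le1/3$ implies
$$\|\Pi Y-U\|+2\|Y-\Pi Y\|\le2\|Y-U\|.$$
This is clear for $\|Y\|\le1$, and otherwise $2\|Y\|-2/3$ lies between the two sides. For $X\notin Z_1$, Lemma 6 now gives
$$H(X+\Pi Y)+\chi(Y)\le H(X)-c+\|\Pi Y-U(X)\|+\chi(Y)\le H(X)+2\|Y-U(X)\|.$$
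So $\partial_\theta\Psi\le0$.

In phase 4, $\partial_\theta\Psi\le2\|\Pi Y\|$. The radial slope in $Y$ is at least $c/2$, so the field contributes at most $-2\|\Pi Y\|$.

Lemma 7 gives a function $\bar\Psi$ that descends at rate $c/8$ wherever $X\notin Z_1$. Moreover, $\bar\Psi(0)-\inf\bar\Psi=O(r_K)$. Take
$$F(x)=\frac{\bar\Psi(r_Kx)-\bar\Psi(0)}{L\,r_K}$$
for a large constant $L$, and rescale the field and the revealing set accordingly. ∎

#### A.3.5 Confinement to a ball and proof of hardness

We first build a bounded periodic function whose field keeps all non-periodic variables confined. Let $R=2+2/c_1$ and $\lambda=\log(2R+2)$, and let $\Pi_{R+1}$ be the projection onto the ball of radius $R+1$. Consider three phases.

| Phase | Function of $(\theta,x)$ | Field $\dot x$ |
|---|---|---|
| 1 | $\min\{0,\max\{F(x)-1+2\theta,\ \lVert x\rVert-1-2\theta/c_1\}\}$ | $\frac2{c_1}[R-\lVert x\rVert]_0^1\,\xi(x)$ |
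| 2 | $\theta\,(-\frac12+\min\{1,e^{-\lambda}\lVert x\rVert\})$ | $0$ |
| 3 | $-\frac12+\min\{1,e^{\lambda(\theta-1)}\lVert x\rVert\}$ | $-\lambda\,\Pi_{R+1}x$ |

Since $-1\le F(x)\le\|x\|$, phase 1 starts at $\min\{0,\|x\|-1\}$ and ends at $0$. Phase 3 ends at the initial function plus $1/2$.

Each phase descends at rate $0$ on $\{\|x\|<R+1\}\setminus Z_2$:

- In phase 1, both arguments of the maximum descend where $\|x\|<R-1$, and the function is zero elsewhere.
- In phase 2, the coefficient of $\theta$ is non-positive.
- In phase 3, the function is constant along the flow.

Lemma 7 gives an $O(1)$-bounded, $O(1)$-Lipschitz function $\Gamma(t,x)$ that descends along a field $(1,\zeta)$ at rate $1/6$ on this set. Also $\langle\zeta(t,x),x\rangle\le0$ whenever $\|x\|\ge R$.

**Coupling to the Brouwer map.** Let $P=(y_i,x_{i,+},x_{i,-})_{i\le m}$, with the normalised norm. Let $\bar y$ be $y$ clipped to $[-1,1]^m$, and put $G=b(\bar y)-\bar y$ and $G_{i,\pm}=(\pm G_i)_+$. For a large constant $T$, define
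$$\Phi(P)=\frac1m\sum_{i,\pm}G_{i,\pm}\,\Gamma(\pm Ty_i,\,x_{i,\pm}),$$
and define a field $\Xi$ by
$$\dot y=G/T,\qquad\dot x_{i,\pm}=G_{i,\pm}\,\zeta(\pm Ty_i,\,x_{i,\pm}).$$
Since $|G_i|\le2$, both $\Phi$ and $\Xi$ are $O(1)$-bounded. The function $\Phi$ is $L_1$-Lipschitz for a constant $L_1$, and $\Xi$ is $O(r_K)$-Lipschitz.

Let $Z_3$ be the set where $\|G\|\le\gamma$ or some $x_{i,\pm}\in Z_2$. It is $1/(r_K\,\mathrm{poly}(n))$-revealing. Let
$$\mathcal K=\{P:\ |y_i|\le1,\ \|x_{i,\pm}\|\le R\ \text{ for all }i,\pm\},\qquad\Delta(P)=\mathrm{dist}(P,\mathcal K).$$

We differentiate $\Phi$ along $\Xi$ at almost every point outside $Z_3$.

- The weights move at speed $O(1/T)$ in the normalised norm. By Cauchy–Schwarz, they contribute $O(1/T)$, with a constant independent of $T$.
- If $G_{i,\pm}>0$, the arguments of the corresponding $\Gamma$ move with velocity $G_{i,\pm}\,(1,\zeta)$. This contributes at most $-G_{i,\pm}^2/(6m)$ when $\|x_{i,\pm}\|<R+1$, and $O(1/m)$ otherwise.
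- The number of copies of the latter kind is at most $\sum_{i,\pm}(\|x_{i,\pm}\|-R)_+\le\sqrt2\,m\Delta$.

For $T$ large and some constant $L_2$, we obtain
$$\langle\nabla\Phi,\Xi\rangle\le-\frac{\gamma^2}{12}+L_2\Delta.\tag{5}$$

Every component of $P$ that violates its constraint in $\mathcal K$ moves weakly inward under $\Xi$, so $\langle\nabla\Delta,\Xi\rangle\le0$. Put
$$M=L_1+L_2,\qquad f_1=\Phi+M\Delta,\qquad\Xi'=\Xi-(P-\Pi_{\mathcal K}P),$$
where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. By (5),
$$\langle\nabla f_1,\Xi'\rangle\le-\frac{\gamma^2}{12}+(L_2+L_1-M)\Delta=-\frac{\gamma^2}{12}.$$

**Attaching the cone.** Let $f_2=\max\{f_1,\ 2M(\|P\|-R_1)\}$ for a large constant $R_1$. Wherever the second term attains the maximum, $\|P\|\ge R_1-O(1)$. At such points
$$\langle P/\|P\|,\Xi'\rangle\le O(1)-\|P\|\le-1 .$$
So $f_2$ descends along $\Xi'$ at a constant rate outside $Z_3$. It is $2M$-Lipschitz. Since $f_1\le M\|P\|+O(1)$, it equals its second term for $\|P\|\ge R_2$, where $R_2$ is a constant. Therefore
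$$f(P)=\frac1{R_2}\left(\frac{f_2(R_2P)}{2M}+R_1\right)$$
is a computable member of $\mathcal F_d$, with $d=\mathrm{poly}(n)$.

*Proof of hardness in Theorem 1.* Outside $Z=Z_3/R_2$, the function $f$ descends at a constant rate $c_2$ along $\xi^*(P)=\Xi'(R_2P)$. This field is $O(r_K)$-Lipschitz, and it is $O(1)$-bounded for $\|P\|\le2$. Choose
$$\delta=\frac1{A^K\,\mathrm{poly}(n)}\tag{6}$$
so that $Z$ is $\delta$-revealing and $\xi^*$ varies by at most $c_2/2$ over distance $\delta$.

Suppose that $\|P\|\le2$ and $\mathrm{dist}(P,Z)>\delta$. Then every $g\in\partial_\delta f(P)$ satisfies $\langle g,\xi^*(P)\rangle\le-c_2/2$, so $\|g\|=\Omega(1)$. If $\|P\|>2$, every $g\in\partial_\delta f(P)$ has radial component at least $0.9$.

For a small enough constant $\varepsilon$, every $(\delta,\varepsilon)$-stationary point is thus within distance $\delta$ of $Z$, and it yields a solution of one of the two instances. Taking $B=2$ makes $\varepsilon$ an absolute constant. ∎

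#### A.3.6 Reduction to CLS

Let $f_\delta(x)=\mathbb E f(x+\delta\omega)$, with $\omega$ uniform in the unit ball. Its gradient is $(d/\delta)$-Lipschitz and lies in $\partial_\delta f(x)$; see [19]. Put $\tau=\varepsilon^2/(100d)$ and $s=\tau\delta/d$. Let $\hat f$ be the corresponding average over a fixed random sample of size $\mathrm{poly}(d,\log(1/\delta),1/\varepsilon)$.

Hoeffding's inequality, applied on a net of mesh $\tau s/10$, shows that with high probability
$$|(\hat f-f_\delta)(x)-(\hat f-f_\delta)(x')|\le\tau s\qquad\text{whenever }\|x\|,\|x'\|\le4,\ \|x-x'\|\le2s.\tag{7}$$
Let $\hat g$ be the vector of forward difference quotients of $\hat f$ with step $s$. On the ball of radius $3$, (7) and smoothness give
$$\|\hat g-\nabla f_\delta\|\le2\tau\sqrt d\le\varepsilon^2/50 .$$
It therefore suffices to find a point of this ball with $\|\hat g(x)\|\le\varepsilon/2$.

The Lipschitz map $x\mapsto x-s\hat g(x)$ sends the ball into itself, since $\hat g$ has radial component at least $0.8$ for $\|x\|\ge2$. A sufficiently accurate approximate fixed point is a solution, and finding one is in $\mathsf{PPAD}$.

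If $\|\hat g(x)\|>\varepsilon/2$, the same step lowers $f_\delta$ by at least $s\varepsilon^2/5$, by smoothness. By (7), it lowers $\hat f$ by at least $s\varepsilon^2/6$. After rounding points and values to polynomially many bits, a local optimum of $\hat f$ under this step is also a solution, and finding one is in $\mathsf{PLS}$.

Solving either instance suffices, which is a problem in $\mathsf{CLS}$. This completes the proof of Theorem 1. ∎

#### A.3.7 Oracle lower bound

Let $N=B^K$ and $n=\lceil3\log_2N\rceil$. Draw a uniformly random sequence of distinct nodes $v_0=0^n,v_1,\dots,v_{N-1}$. The End-of-Line instance is this path, with all other nodes isolated.

In LocalOpt, put $\ell(v_i)=i$ and $S(v_i)=v_{\min(i+1,N-1)}$. Give every other node level $0$ and successor $v_1$. The only solution of either instance is $v_{N-1}$.

Consider an algorithm that makes at most $N/2$ queries, counting its output as one. The probability that it ever names a path node not yet revealed to it is at most $N^2/(2^n-2N)=o(1)$. Otherwise each query reveals at most one further path node. Finding a solution with probability $1/2$ thus needs $\Omega(N)$ queries.

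Each value of the function $f$ from §A.3.5 costs $\mathrm{poly}(n)$ queries. So does a valid subgradient, for the following reason. There are finitely many instances. Given $x$, choose points $x^{(j)}\to x$ at which all their functions are differentiable, and along which all their gradients converge. Let the oracle return the limit, which lies in $\partial f(x)$. There are finitely many possible answers, so one set of finite differences, at a late enough $x^{(j)}$ and with a small enough step, identifies the answer exactly. This takes $d+1$ values.

Any algorithm therefore needs $B^K/\mathrm{poly}(K)$ oracle calls at the radius (6), and at every smaller radius. Given $\delta$, take the largest $K$ for which (6) is at least $\delta$. The bound becomes
$$\delta^{-\log B/\log A}\big/\mathrm{polylog}(1/\delta).$$
Since $A=\lceil100B/\alpha\rceil$, a large enough $B$ gives $\log B/\log A>1-\eta$. The accuracy $\varepsilon$ depends only on $B$. This proves Theorem 2. ∎

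#### A.3.8 Algorithm in fixed dimension

Let $\lambda=\varepsilon/(2J)$, $f_0=f$ and $x_0=0$. We maintain the invariant
$$f_j(x_j)\le\inf f_j+2^{1-j}.$$
For $j<J$, put $f_{j+1}=f_j+\lambda\|\cdot-x_j\|$, which is 2-Lipschitz. Outside the ball of radius $2^{1-j}/\lambda$ around $x_j$, this function exceeds its value at $x_j$. Its minimum is therefore attained in that ball. The best point $x_{j+1}$ of a $2^{-j-1}$-net of the ball preserves the invariant, and there is such a net with $O(1/\lambda)^d$ points.

The total penalty $f_J-f$ is $(\varepsilon/2)$-Lipschitz, and $2^{1-J}\le\varepsilon\delta/2$. Hence $f(x)\ge f(x_J)-\varepsilon\delta$ whenever $\|x-x_J\|\le\delta$.

Let $g$ be the shortest vector in $\partial_\delta f(x_J)$. If $g\ne0$, Goldstein's descent lemma [12] gives
$$f(x_J-\delta g/\|g\|)\le f(x_J)-\delta\|g\|.$$
So $\|g\|\le\varepsilon$, which proves Theorem 3. ∎
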